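\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{counterexample}[thm]{Counterexample}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\WW}{\mathbb W}
\newcommand{\E}{\mathscr E}
\newcommand{\F}{\mathscr F}
\newcommand{\LL}{\mathscr L}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
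\DeclareMathOperator{\dist}{dist}

\title{\bf Spectral gaps on rough fractional path space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider uniformly elliptic differential equations driven by fractional Brownian motion with Hurst index $\frac14<H<\frac12$, on $\R^d$ with $C_b^\infty$ coefficients or on a compact manifold with smooth coefficients. We prove that the law of the solution on a bounded time interval satisfies the Poincar\'e inequality for the uniform metric on path space. The associated $L^2$ operator has discrete spectrum and a spectral gap. In contrast with the Gaussian case, the logarithmic Sobolev inequality can fail, even on the two-dimensional torus. The proof rests on an integration by parts formula for time changes.
\end{abstract}

\section{Introduction}

Fix $T>0$ and let $B=(B^1,\dots,B^m)$ be a fractional Brownian motion with Hurst index $H\in(\frac14,\frac12)$. We study the rough differential equation
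\begin{equation}\label{rde}
\dd X_t=V_0(X_t)\dd t+\sum_{i=1}^mV_i(X_t)\dd B^i_t,\qquad X_0=x_0\in M,
\end{equation}
with uniformly elliptic vector fields, where $M$ is $\R^d$ or a compact Riemannian manifold. Let $\mu$ be the law of $X$ on $W_T=C([0,T];M)$.

We use two classes of cylinder functions. The class $\F C_b^{L^2}$ consists of the functions
\[
G(x)=g\Big(\int_0^Tg_1(t,x_t)\dd t,\dots,\int_0^Tg_l(t,x_t)\dd t\Big),\qquad x\in W_T,
\]
where $g\in C^1_b(\R^l)$ and each $g_i$ is continuous, with a bounded continuous gradient in the space variable. The $L^2$-gradient and the $L^2$ form are
\[
DG(t)=\sum_i\partial_ig\,\nabla g_i(t,x_t),\qquad
\E_{L^2}(G,G)=\int_{W_T}\int_0^T|DG(t)|^2\dd t\,\dd\mu ,
\]
and we put $|DG|_1=\int_0^T|DG(t)|\dd t$. The class $\F C_b^{OU}$ consists of the functions $G(x)=g(x_{t_1},\dots,x_{t_l})$ with $g\in C_b^1(M^l)$; for these we put $|DG|_1=\sum_i|\nabla_ig|$. In both cases $|DG|_1$ is the norm of the differential of $G$ for the uniform metric.

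For Riemannian Brownian motion, the spectral gap on path space is due to Fang \cite{Fang}. Logarithmic Sobolev inequalities were obtained by Aida--Elworthy \cite{AE} and Hsu \cite{Hsu}, and for the $L^2$ form by Gourcy--Wu \cite{GW}. Continuing Chen--Sun--Wu \cite{CSW}, Wu--Wen \cite{WW} treated $X=B$ with $H<\frac12$. They showed that the Ornstein--Uhlenbeck form then has no weak Poincar\'e inequality, while the $L^2$ form has a logarithmic Sobolev inequality. This raises the question whether the gap of the $L^2$ form survives on curved path space, or for nonlinear equations.

For \eqref{rde} with $H>\frac12$, Baudoin--Ouyang--Tindel \cite{BOT} proved a logarithmic Sobolev inequality for $X_T$ under an antisymmetry condition which makes the Malliavin derivative bounded. In general this derivative is only known to have finite moments \cite{CLL}. Riedel \cite{Rie} and, in the rough case, Gasteratos--Jacquier \cite{GJ} derived weakened transport inequalities from such bounds, and \cite{GJ} also contains weighted logarithmic Sobolev inequalities. For $H<\frac12$ the solution need not have Gaussian tails \cite{BG}. We know of no unweighted Poincar\'e inequality for general elliptic equations in this range, even for the law of $X_T$ on $\R^d$.

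Our main result, Theorem \ref{main}, states that under assumptions (S1)--(S3) below
\begin{equation}\label{PI}
\Var_\mu(G)\le C\int_{W_T}|DG|_1^2\,\dd\mu,\qquad G\in\F C_b^{L^2}\cup\F C_b^{OU},
\end{equation}
and that the generator $\LL_{L^2}$ of $\E_{L^2}$ has compact resolvent.

The difficulty is that a Cameron--Martin shift of a large driving path may move the solution by an exponentially large amount. A time change does not have this defect, since it commutes with the driftless equation. Time changes are not Cameron--Martin directions, but after a correction of the amplitude they have an explicit divergence. We represent this divergence by vector fields which move the solution only on short intervals. A monotonicity formula then shows that a suitable time change lowers the energy of every large path whose small scales are typical.

Several ingredients come from other settings. The cancellation in Theorem \ref{quasi} is known from the action of diffeomorphism groups on the complementary series; see Neretin \cite{Ner}. Lemma \ref{mono} is a form of the monotonicity formula for fractional harmonic maps; see Millot--Pegon--Schikorra \cite{MPS}. The last step is the IMS localization \cite{Sim}, which Aida \cite{Aida} combined with rough path norms.

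Section 2 constructs conditional measures on short intervals. Section 3 proves the integration by parts formula for time changes. Section 4 contains the main theorem, its proof, and a counterexample to the logarithmic Sobolev inequality.

\section{Rough paths and conditional measures}

Our standing assumptions are the following.
\begin{enumerate}
\item[(S1)] $\frac14<H<\frac12$, and \eqref{rde} is driven by the canonical geometric lift of $B$.
\item[(S2)] Either $M=\R^d$ and $V_0,\dots,V_m$ are bounded together with all derivatives, or $M$ is compact without boundary and $V_0,\dots,V_m$ are smooth.
\item[(S3)] $\sum_{i=1}^m\la V_i(x),y\ra^2\ge c|y|^2$ for some $c>0$ and all $x\in M$, $y\in T_xM$.
\end{enumerate}

\subsection{Normalizations}

We may assume that $V=(V_1,\dots,V_m)$ is a frame, so that $m=d=\dim M$. Indeed, if $M$ is compact, lift the fields horizontally to the orthonormal frame bundle and add vertical fields driven by independent noises. The tangent bundle is now trivial. Next add a coordinate $Y$ in $\R^m$, or in the $m$-torus in the compact case, with
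\[
\dd Y=\Pi_{\ker V(X)}\dd B+V(X)^*\dd B',
\]
where $\Pi$ denotes orthogonal projection and $B'$ is an independent noise. The resulting system is a uniformly elliptic frame. It projects onto $X$ by a Riemannian submersion, which preserves the norms of gradients, so all assertions of Theorem \ref{main} descend. A compact $M$ is embedded isometrically in a Euclidean space, and $V(x)^{-1}$ then includes the orthogonal projection onto $T_xM$.

By self-similarity we take $T=1$. We extend $B$ to a two-sided process and solve \eqref{rde} for all $t\ge0$. Put
\[
[h]_J^2=\iint_{J^2}\frac{|h_t-h_s|^2}{|t-s|^{2+2H}}\dd s\,\dd t .
\]
Let $w$ be the constant multiple of $B$ whose Cameron--Martin space $\HH$ has norm
\[
\|h\|^2=c_H[h]_\R^2=\iint|t-s|^{-2H}\dd h_s\cdot\dd h_t .
\]
The last formula applies when $\dot h$ is bounded with compact support. The constant is absorbed in $V$, and driving paths are taken modulo constants. By \cite{FV06},
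\begin{equation}\label{var}
\|h\|_{r\text{-var};[s,t]}\le C|t-s|^H[h]_{[s,t]},\qquad 1/r=H+\tfrac12 .
\end{equation}

By (S1) we can fix exponents with
\begin{equation}\label{par}
\begin{gathered}
\max\{1-2H,4H-1\}<\beta<\beta'<2H,\qquad \tfrac{1-\beta}2<\sigma<H,\\
\gamma:=2\sigma+\beta-1\in(0,1),\qquad \varkappa:=H+\tfrac\beta2<2H,
\end{gathered}
\end{equation}
and then $\alpha$ and $q\in12\mathbb N$ with $\alpha+2/q<H$ and $\alpha':=\alpha-1/q>\max\{\frac14,H-\frac\gamma8\}$. Write $\la t\ra=1+|t|$. The law of $w$ lives on the Banach space $\WW$ of continuous paths with $|w_t|=o(\la t\ra^\varkappa)$ at infinity. We fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$.

Let $n$ be a large power of $2$. To work \emph{at level $n$} means to replace $w_t$ by $n^Hw_{t/n}$ and $X_t$ by $X_{t/n}$. This preserves the law of $w$ and the norm of $\HH$, and gives
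\[
\dd X=\eps V(X)\dd w+n^{-1}V_0(X)\dd t,\qquad \eps=n^{-H}.
\]
We put $\Lambda=n^\sigma$ and $\Lambda_0=\Lambda\log n$. Thus $n^{-1}\le\eps^2$ and $\eps\Lambda_0\to0$. Unless stated otherwise we work at level $n$. Constants never depend on $n$ or on the position of an interval. In this section they may depend on its length.

\subsection{Rough path norms}

We use the following facts from \cite{FV,Ina}. On an $\HH$-invariant set of full measure, $w$ has a geometric lift $\mathbf w=(\mathbf w^1,\mathbf w^2,\mathbf w^3)$ which commutes with translations by $\HH$. Its local H\"older norms of any order below $H$ have all moments. Solutions of rough equations are smooth in such translations and in smooth parameters of the coefficients, and all derivatives are bounded on bounded sets of rough paths. We write $\nabla$ for the derivative along $\HH$, and use operator norms for higher derivatives.

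For a bounded interval $J$ define
\[
a_J=\Big(1+\sum_{i=1}^3\iint_{J^2}\frac{|\mathbf w^i_{s,t}|^{q/i}}{|t-s|^{1+q\alpha}}\dd s\,\dd t\Big)^{1/q},
\qquad J_k=[k-1,k+1],\quad a_k=a_{J_k}.
\]
By the Besov embedding, $a_J$ controls the homogeneous $\alpha'$-H\"older norm on $J$. Chen's relation gives $a_J\le C\sum_{J_k\subset J}a_k$ when $J$ is a union of intervals $J_k$. Moreover,
\begin{equation}\label{da}
|\nabla^ia_J[h,\dots,h]|\le Ca_J^{1-i}[h]_J^i .
\end{equation}
To see this, note that by \eqref{var} and Young's estimate, the part of degree $j\ge1$ in $h$ of the translate of $\mathbf w^i_{s,t}$ is at most $Ca_J^{i-j}[h]_J^j|t-s|^{(i-j)\alpha'+jH}$. The exponent exceeds $i\alpha$. H\"older's inequality therefore bounds the $j$-th derivative of the polynomial $a_J^q$ by $Ca_J^{q-j}[h]_J^j$, which gives \eqref{da}. We define $a_J(w-h)$ by translation whenever $[h]_J<\infty$.

Call $\mathsf N$ a \emph{remainder on $J$} if
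\[
|\nabla^i\mathsf N|\le C_i\,\eps a_J^{2-i},\qquad i\ge0,
\]
whenever $\eps a_J$ is below a small constant, the derivatives being taken in directions which are constant on each side of $J$. For $J=[u,v]\subset[0,\infty)$,
\begin{equation}\label{rem}
\mathsf N_J:=\eps^{-1}V(X_u)^{-1}(X_v-X_u)-(w_v-w_u)
\end{equation}
is a remainder on $J$. For $i=0$ this is the Euler estimate. For $i=1$ it follows from Duhamel's formula, since the Jacobian differs from the identity, and $V(X_t)$ from $V(X_u)$, by $O(\eps a_J)$ in H\"older norm. For $i\ge2$ we have $|\nabla^iX_v|\le C\eps^i$. Likewise $\sup_J|\nabla X_t|\le C\eps$.

\subsection{Conditioning on the solution outside a window}

A \emph{window} is an interval $J=[u,v]=[(j-1)\ell,(j+1)\ell]$ with $j\in\Z$. Here $\ell$ is either $1$ or a fixed integer $\ell_0\ge4$, to be chosen in Section 4. Let $\HH_J$ consist of the elements of $\HH$ which vanish outside $J$ and at $0$. The orthogonal projection onto $\HH_J$ splits $w=\zeta_J+h_J$ into independent parts, where $\zeta_J$ has Cameron--Martin space $\HH_J$.

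\begin{lem}\label{harm}
Let $b_J=\sum_{l\in\Z}\la l\ra^{-1-2H}\osc(w;J+l\ell)$. With $C$ independent of $\ell$,
\[
\osc(h_J;J)\le Cb_J,\qquad
|\dot h_J(t)|\le Cb_J\ell^{-2H}|t-j\ell|^{2H-1}\quad\text{for }|t-j\ell|\le\tfrac34\ell .
\]
\end{lem}

\begin{proof}
Rescale $J$ to $[-1,1]$. The minimizer of $[\,\cdot\,]_\R$ with exterior values $f$ is the Poisson integral $Pf$ for the probability kernel
\[
c\Big(\frac{1-t^2}{y^2-1}\Big)^{H+1/2}\frac1{|t-y|},\qquad |t|<1<|y|;
\]
see \cite{Buc}. For $j\ne0$ we have $h_J=Pw$, and both bounds follow from the kernel. For $j=0$ we have $h_J=Pw+(w_0-Pw(0))g$, where $g$ is the Green function of the interval with pole $0$, normalized by $g(0)=1$. It is a multiple of $P(|\cdot|^{2H})-|\cdot|^{2H}$, which gives the bounds in this case.
\end{proof}

Fix a smooth nondecreasing $e$ with $e=0$ near $(-\infty,0]$ and $e(1-t)=1-e(t)$. Put
\[
e_k=e(\cdot-k),\qquad \pi_k=\dot e_k*|\cdot|^{-2H},\qquad p_k(w)=\int\pi_k\,\dd w\in\R^d .
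\]
Thus $p_k$ is the Wiener integral associated with the direction $e_k$, and
\begin{equation}\label{mom}
|p_k(w)|\le C\int|w_t-w_k|\la t-k\ra^{-1-2H}\dd t .
\end{equation}
Let $\hat e$ be the component of $e_{v-1}$ orthogonal to $\HH_J$. Put $J^+=J\cap[0,\infty)$ if $v>0$, and $J^+=J$ otherwise. Let $\xi$ be the increment of $w$ over $J^+$, and write
\[
w=\zeta_J+\xi\hat e+w^\circ .
\]
For $j\neq0$, the path $w^\circ$ is determined by the increments of $w$ on the two sides of $J$. The variable $p_{v-1}(h_J)=\|\hat e\|^2\xi+p_{v-1}(w^\circ)$ is the Wiener integral associated with $\hat e$, so it is independent of $(\zeta_J,w^\circ)$. Hence, given $w^\circ$, the variables $\zeta_J$ and $\xi$ are independent, and $\xi$ is Gaussian with covariance $\|\hat e\|^{-2}I$ and mean $\mathsf m=-\|\hat e\|^{-2}p_{v-1}(w^\circ)$.

Call $w^\circ$ \emph{admissible} if $|w^\circ_t-w^\circ_u|\le\Lambda_0\la t-u\ra^\varkappa$ for all $t$. Since $\varkappa<2H$, \eqref{mom} then gives $|\mathsf m|\le C\Lambda_0$. Define
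\[
\Psi=\xi+\chi(a_J/\Lambda_0)\mathsf N_{J^+}\quad(v>0),\qquad \Psi=\xi\quad(v\le0).
\]
By \eqref{da}, $\Psi-\xi$ is a remainder on $J$ which vanishes for $a_J\ge2\Lambda_0$. Thus $\partial_\xi\Psi=I+O(\eps\Lambda_0)$, and we can use $(\zeta_J,\Psi,w^\circ)$ as coordinates. Let $\nabla_J$ be the gradient in $\zeta_J$ in these coordinates, and let $\EE_J$ be the conditional expectation given $(\Psi,w^\circ)$. By the implicit function theorem, for $h\in\HH_J$,
\begin{equation}\label{gradJ}
\nabla_JF[h]=\nabla F[h+\lambda_J(h)\hat e],\qquad |\lambda_J(h)|\le C\eps\min\{a_J,\Lambda_0\}\|h\| .
\end{equation}
If $a_J<\Lambda_0$, then by \eqref{rem} this direction leaves $X$ unchanged outside $J$, and it moves $X$ by at most $C\eps\|h\|$ in $J$. Hence every cylinder function $G$, regarded as a function of $w$, satisfies
\begin{equation}\label{localG}
\sum_{J:\,a_J<\Lambda_0}|\nabla_JG|\le C\eps|DG|_1 .
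\end{equation}

Below, a \emph{test function} is bounded, is $C^1$ along $\HH$, and has bounded $\nabla_J$-gradient.

\begin{lem}\label{fibre}
For admissible $w^\circ$, the following hold under $\EE_J$.

$(1)$ For each test function $S$ there is an $\HH_J$-valued $\mathsf v$ such that $\Cov_J(F,S)=\EE_J\la\nabla_JF,\mathsf v\ra$ for all test functions $F$, and $\|\mathsf v\|_p\le2\|\nabla_JS\|_p$ for $p=2,\infty$. In particular $\Var_J(F)\le2\EE_J|\nabla_JF|^2$.

$(2)$ If $A\ge1$ and $|\nabla_JA|\le C$, then $(\EE_JF)^2\,\EE_JA^2\le C'\EE_J[F^2A^2]$.

$(3)$ If $\rho$ is a function of $\zeta_J$ with $|\nabla\rho|\le C$ and $\EE\rho^2\le C$, then
$\EE_J\rho^2\le C'+C'(\eps\Lambda_0)^2\EE_Ja_J^2$.
\end{lem}

\begin{proof}
With respect to its Gaussian law, $\zeta_J$ has conditional density proportional to $\exp(-U)$, where
\[
U=\tfrac12\|\hat e\|^2|\xi-\mathsf m|^2+\log\det\partial_\xi\Psi .
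\]
For fixed $(\Psi,w^\circ)$ this function is bounded. The derivatives $\nabla_J\xi$ and $\nabla_J^2\xi$ are $O(\eps a_J)$ and $O(\eps)$. They vanish unless $a_J\le2\Lambda_0$, in which case $|\xi-\mathsf m|\le C\Lambda_0$. The first two derivatives of the last term of $U$ are $O(\eps)$. Therefore
\[
|\nabla_JU|\le C\eps\Lambda_0a_J,\qquad|\nabla_J^2U|\le C\eps\Lambda_0\le\tfrac12 .
\]
In finite dimensions the Bakry--\'Emery estimate \cite{BGL} for the associated semigroup reads $|\nabla P_tS|\le \exp(-t/2)P_t|\nabla S|$, and $\mathsf v=\int_0^\infty\nabla P_tS\,\dd t$ satisfies (1). In general, replace $U$ and $S$ by their Gaussian conditional expectations given finitely many coordinates. This preserves the bounds on $\nabla_J^2U$ and $\nabla_JS$. The densities converge boundedly, and a weak limit of the vector fields satisfies (1).

For (2), the Poincar\'e inequality gives $\Var_J(A)\le C$. Hence $\EE_JA^2\le C(\EE_JA)^2$ and $|\EE_JF|\,\EE_JA\le\EE_J|FA|+C(\EE_JF^2)^{1/2}$.

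For (3), Gaussian concentration gives $\EE\exp(c\rho^2)\le C$. By Gross's inequality, the relative entropy of the conditional law is at most $\frac12\EE_J|\nabla_JU|^2$. The entropy inequality applied to $c\rho^2$ proves the claim.
\end{proof}

\section{Integration by parts for time changes}

For $\tau\in C_c^\infty(\R)$ define the quadratic forms
\begin{align*}
\PP_\tau(f)&=H\iint|t-s|^{-2H}\,\frac{\tau(t)-\tau(s)}{t-s}\,\dd f_s\cdot\dd f_t,\\
\K_\tau(w)&=H\iint|t-s|^{-2H}\Big(\frac{\tau(t)-\tau(s)}{t-s}-\frac{\dot\tau(s)+\dot\tau(t)}2\Big)\dd w_s\cdot\dd w_t .
\end{align*}
The first is used for locally Lipschitz $f\in\WW$, the integral at infinity being taken by parts. In the second, the bracket is $(t-s)^2$ times a smooth function. So the mixed derivative of the kernel is $O(|t-s|^{-2H})$ near the diagonal and $O(|t-s|^{-1-2H})$ at infinity, and it vanishes unless $s$ or $t$ lies in the support of $\tau$. Integration by parts thus defines $\K_\tau$ as a continuous form on $\WW$.

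\subsection{Quasi-invariance}

Let $\tau_k=e_{k-1}-e_k$, which is supported inside $J_k$, and let $\varphi_\theta$ be the flow of $\tau_k\partial_t$. Define a group of continuous linear maps of $\WW$ by
\[
\dd(\T_\theta w)=\dot\varphi_\theta^{-H}\,\dd(w\circ\varphi_\theta).
\]

\begin{thm}[\textbf{Quasi-invariance under time changes}]\label{quasi}
The law of $\T_\theta w$ is equivalent to that of $w$, and for bounded measurable $f$,
\begin{equation}\label{score}
\partial_\theta\EE f(\T_\theta w)\big|_{\theta=0}=\EE[f\,\K_{\tau_k}] .
\end{equation}
\end{thm}

\begin{proof}
A change of variables gives
\[
\|\T_{-\theta}h\|^2=\iint\frac{\dot\varphi_\theta(s)^H\dot\varphi_\theta(t)^H}{|\varphi_\theta(t)-\varphi_\theta(s)|^{2H}}\,\dd h_s\cdot\dd h_t=:\|h\|^2+\mathsf q_\theta(h).
\]
The function $\dot\varphi_\theta(s)\dot\varphi_\theta(t)(t-s)^2/(\varphi_\theta(t)-\varphi_\theta(s))^2$ is smooth, symmetric and equal to $1$ on the diagonal. It therefore differs from $1$ by $(t-s)^2$ times a smooth function. As for $\K_\tau$, it follows that $\mathsf q_\theta$ is a continuous form on $\WW$, and $\mathsf q_\theta=-2\theta\K_{\tau_k}+O(\theta^2)$ in norm. In particular $\T_\theta$ is bounded on $\HH$.

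For small $\theta$, the measure with density proportional to $\exp(-\mathsf q_\theta/2)$ is centered Gaussian with Cameron--Martin norm $\|\T_{-\theta}h\|$. Hence it is the law of $\T_\theta w$. Fernique's theorem allows us to differentiate, which gives \eqref{score} with $\K_{\tau_k}-\EE\K_{\tau_k}$. Time reversal about $k$ changes the sign of $\K_{\tau_k}$, so its mean is zero. The group property gives equivalence for all $\theta$.
\end{proof}

\begin{remark}\label{lift}\rm
Almost surely, the lift of $\T_\theta w$ is obtained from $\mathbf w$ by the time change and rough integration. Indeed, two geometric lifts which commute with translations by $\HH$ and with reflections of the coordinates must agree. At the lowest level where they differ, their difference over $[s,t]$ is $\HH$-invariant, hence almost surely constant; and a Lie element of degree $2$ or $3$ fixed by all reflections is zero.

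Moreover $a_k(\T_\theta w)\le Ca_k(w)$ for bounded $\theta$. A time change alters the Besov integrals by a bounded factor, and integrating a smooth scalar $g$ against $w$ replaces $\mathbf w^i_{s,t}$ by $g(s)^i\mathbf w^i_{s,t}+O(a_k^i|t-s|^{1+i\alpha'})$.
\end{remark}

\subsection{The integration by parts formula}

The amplitude factor in $\T_\theta$ moves the solution after the window. We compensate for this by a shift. For $k\ge0$ let $X^\theta$ solve
\[
\dd X^\theta=\eps(1+H\theta\dot e_k)V(X^\theta)\dd w+n^{-1}(1+\theta\dot e_k)V_0(X^\theta)\dd t,
\]
and define $c_k\in\R^d$ by
\begin{equation}\label{ck}
\nabla X_{k+1}[c_ke_k]=\partial_\theta X^\theta_{k+1}\big|_{\theta=0}.
\end{equation}
The same identity then holds at all later times. Write
\[
c_k=c_k^0+c_k^1,\qquad c_k^0=H\int\dot e_k\,\dd w,
\]
and put $c_k^1=0$ for $k<0$.

Let $J=[u,v]\subset[0,\infty)$ be $J_k$ or $J_{k+1}$. Apply $\eps^{-1}V(X_u)^{-1}$ to \eqref{ck} at time $v$. This gives $(I+\nabla\mathsf N_J[\,\cdot\,e_k])c_k=c_k^0+\mathsf N'$, where $\mathsf N'$ is a remainder, by the argument for \eqref{rem} applied to the linearized equation. So $c_k$ is well defined when $\eps a_J$ is small, and $c_k^1$ is a remainder on $J$. Put
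\[
\begin{gathered}
S_k^0=\K_{\tau_k}+c^0_{k-1}\cdot p_{k-1}-c_k^0\cdot p_k,\qquad
\mathsf d_k=c_k^1\cdot p_k-\operatorname{tr}\nabla c^1_k[\,\cdot\,e_k],\\
S_k=S_k^0+\mathsf d_{k-1}-\mathsf d_k .
\end{gathered}
\]
Let $\bar w$ be the piecewise linear interpolation of $w$ at the integers, and put
\[
o_j=\osc(w;[j,j+1]),\qquad \bar a_k=a_k+\sum_{j\ne k-1,k}\la j-k\ra^{-1-2H}o_j .
\]

\begin{lem}\label{kernel}
$(1)$ If $\tau\in C_c^\infty$ is supported in an interval $K$, then
\[
\Big|\sum_k\tau(k)S^0_k-\PP_\tau(\bar w)\Big|\le C\|\dot\tau\|_\infty\sum_{\dist(k,K)\le2}\bar a_k^2 .
\]
$(2)$ $|S_k^0|\le C\bar a_k^2$, and $|\nabla S_k^0[h]|\le C\bar a_k\|h\|$ if $h$ is constant on each side of $J_k$.
\end{lem}

\begin{proof}
Normalize $\|\dot\tau\|_\infty=1$. Let $\tilde\tau=\sum\tau(k)\tau_k$ and $\omega_k=\tau(k+1)-\tau(k)$. Then $|\tilde\tau-\tau|\le1$, and the derivative of $\tilde\tau$ is $\sum\omega_k\dot e_k$. The symmetric kernel of $\sum\tau(k)S_k^0$ is
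\begin{align*}
\mathsf k(s,t)={}&H|t-s|^{-2H}\frac{\tilde\tau(t)-\tilde\tau(s)}{t-s}
+\frac H2\sum_k\omega_k\dot e_k(s)\big(\pi_k(t)-|t-s|^{-2H}\big)\\
&+\frac H2\sum_k\omega_k\dot e_k(t)\big(\pi_k(s)-|t-s|^{-2H}\big).
\end{align*}
Let $\mathsf k^0$ be the kernel of $\PP_\tau$. For $|t-s|\ge1$ this formula gives
\[
|\mathsf k-\mathsf k^0|+|\partial_s\mathsf k|+|\partial_t\mathsf k|+|\partial_s\partial_t\mathsf k|\le C|t-s|^{-1-2H}.
\]
For $|t-s|\le1$, the cancellation in $\K_{\tilde\tau}$ shows that $\mathsf k$ and its first derivatives are bounded, while $|\mathsf k^0|+|\partial_s\partial_t\mathsf k|\le C|t-s|^{-2H}$. Since $w-\bar w$ vanishes at the integers, integration by parts on $[i,i+1]\times[j,j+1]$ yields
\[
\Big|\iint\mathsf k\,\dd w\cdot\dd w-\iint\mathsf k^0\,\dd\bar w\cdot\dd\bar w\Big|\le C\la i-j\ra^{-1-2H}o_io_j .
\]
Both kernels vanish unless $s$ or $t$ is within distance $1$ of $K$. Summing over the squares proves (1). For $\tau=\tau_k$, the kernel $\mathsf k$ is itself $O(\la t-s\ra^{-1-2H})$ and vanishes unless $s$ or $t$ lies in $J_k$. The same integration by parts gives (2).
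\end{proof}

From now on $\nabla_k=\nabla_{J_k}$, and $\|\cdot\|_2$ is the norm in $L^2(\mathbb P)$.

\begin{thm}[\textbf{Integration by parts formula}]\label{ibp}
There is $c>0$ with the following property. For each $k\ne0$ there is an $\HH_{J_k}$-valued $\mathsf v_k$ with $|\mathsf v_k|\le C\Lambda_0$ such that
\[
\EE[F^2S_k]=2\EE[F\la\nabla_kF,\mathsf v_k\ra],\qquad
\|F\mathsf v_k\|_2\le C\|F\bar a_k\|_2+C\Lambda_0\|\nabla_kF\|_2
\]
for every test function $F$ which vanishes unless $a_k\le c\Lambda_0$ and $w^\circ$ is admissible.
\end{thm}

\begin{proof}
Consider the derivation
\[
\mathcal Vf=\partial_\theta f(\T_\theta w)\big|_{\theta=0}+\nabla f[c_{k-1}e_{k-1}-c_ke_k].
\]
Neither $\T_\theta$ nor the two shifts change $w^\circ$. We claim that $\mathcal V\Psi=0$ when $a_k$ is at most a small multiple of $\Lambda_0$.

If $k<0$, then $\partial_\theta\xi(\T_\theta w)|_{\theta=0}=-H\int\dot\tau_k\dd w=c_k-c_{k-1}$, as required. If $k>0$, the solution driven by $\T_\theta w$, composed with $\varphi_{-\theta}$, solves
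\[
\dd\tilde X=\eps\dot\varphi_{-\theta}^HV(\tilde X)\dd w+n^{-1}\dot\varphi_{-\theta}V_0(\tilde X)\dd t .
\]
Here $\dot\varphi_{-\theta}=1-\theta(\dot e_{k-1}-\dot e_k)+O(\theta^2)$, and $\varphi_{-\theta}$ fixes the endpoints of $J_k$. So \eqref{ck} gives $\mathcal VX_{k+1}=0$, which proves the claim.

Take a probability density $\varrho\in C_c^\infty(-1,1)$ and a large constant $C_1$, and put
\[
\tilde\chi=\int\varrho(\theta)\,\chi\big(C_1a_k(\T_\theta w)/\Lambda_0\big)\dd\theta .
\]
By Remark \ref{lift}, the claim applies on the support of $\tilde\chi$. For a smaller constant $c$ we have $\tilde\chi=1$ and $\mathcal V\tilde\chi=0$ on $\{a_k\le c\Lambda_0\}$. Differentiation along $\T_\theta$ only replaces $\varrho$ by $-\varrho'$. Hence \eqref{da} gives
\[
|\mathcal V\tilde\chi|\le C,\qquad|\nabla_k\tilde\chi|+|\nabla_k\mathcal V\tilde\chi|\le C/\Lambda_0 .
\]

Let $\Phi=\Phi(\Psi,w^\circ)$ be bounded and uniformly $C^1_b$ in $\Psi$. Apply \eqref{score}, and Gaussian integration by parts along $e_{k-1}$ and $e_k$, to $f=\tilde\chi\Phi$. The constant divergences of $c^0_{k-1}$ and $c_k^0$ cancel, so $\EE\mathcal Vf=\EE[fS_k]$. Since $\mathcal Vf=\Phi\,\mathcal V\tilde\chi$, we obtain
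\[
\EE_{J_k}\tilde S=0,\qquad\text{where }\tilde S=\tilde\chi S_k-\mathcal V\tilde\chi .
\]
For admissible $w^\circ$ we have $\bar a_k+|p_{k-1}|+|p_k|\le C\Lambda_0$ on the support of $\tilde\chi$, by \eqref{mom} and $\varkappa<2H$. There $\mathsf d_{k-1}$ and $\mathsf d_k$ are $O(a_k^2)$, with gradients $O(a_k)$. Lemma \ref{kernel}(2) now shows that $\tilde S$ is bounded and
\[
|\nabla_k\tilde S|\le C\min\{\bar a_k,\Lambda_0\}.
\]
Let $\mathsf v_k$ be the field given by Lemma \ref{fibre}(1) for $\tilde S$, and let it be zero if $w^\circ$ is not admissible. This proves the identity and the uniform bound. Finally, write $F=\EE_{J_k}F+(F-\EE_{J_k}F)$. Lemma \ref{fibre}(1) and (2), with $A=\bar a_k$, give the bound on $\|F\mathsf v_k\|_2$.
\end{proof}

\subsection{A monotonicity formula}

\begin{lem}\label{mono}
Let $R\ge2$ and $t_*\in\R$. There is a smooth $\tau$ supported in $[-4R,4R]$, with $\tau(t_*)=0$ and $|\dot\tau|\le C$, such that
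\[
\PP_\tau(f)\ge c[f]^2_{[-1,1]}-C\,\Gamma R^{\beta-\beta'}
\]
for all $\Gamma>0$ and all locally Lipschitz $f$ with $[f]^2_{[-32R,32R]}\le\Gamma R^\beta$ and $|f_t-f_0|^2\le\Gamma\la t\ra^{2\varkappa}$. The constants do not depend on $R$ or $t_*$.
\end{lem}

\begin{proof}
On the half-plane $\{\mathbf x=(t,y):y>0\}$ consider the field
\[
\mathbf Y(\mathbf x)=\omega(|\mathbf x|)\,\mathbf x-t_*\omega(|t_*|)\,\chi\Big(\frac{|\mathbf x|}{2R}\Big)(1,0),
\qquad\omega(r)=\frac{\chi(r/R)}{(1+r^2)^{\beta'/2}} .
\]
It is tangent to the boundary. Its boundary value $\tau$ has the stated support, zero and Lipschitz bound, and $\int|\dot\tau|\le CR^{1-\beta'}$.

Suppose first that $f$ has compact support. By Caffarelli--Silvestre \cite{CS}, $\|f\|^2$ is a constant multiple of the minimum of $\int y^{-2H}|\nabla\tilde f|^2$ over extensions $\tilde f$ of $f$. Let $\tilde f$ be the minimizer. Composing it with the flow of $\mathbf Y$ gives an extension of the time-changed $f$. Its energy bounds the squared norm of the time-changed $f$ from above, with equality at time zero. Hence the two derivatives at zero agree. The derivative of the squared norm is $2\PP_\tau(f)$, so
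\[
\PP_\tau(f)=c\int y^{-2H}\Big(2\la D\mathbf Y\,\nabla\tilde f,\nabla\tilde f\ra-\big(\operatorname{div}\mathbf Y-2H\mathbf Y_2/y\big)|\nabla\tilde f|^2\Big).
\]
For $r=|\mathbf x|\le R$ put $b=-r\omega'/\omega\in[0,\beta']$. There the bracket equals
\[
\omega\big((2H+b)|\nabla\tilde f|^2-2b|\partial_r\tilde f|^2\big)\ge(2H-\beta')\,\omega|\nabla\tilde f|^2 .
\]
For $r>R$ its modulus is at most $CR^{-\beta'}|\nabla\tilde f|^2$. The trace inequality on the half-disc of radius $2$ gives
\begin{equation}\label{mono1}
\PP_\tau(f)\ge c[f]_{[-1,1]}^2-CR^{-\beta'}\|f\|^2 .
\end{equation}

In general take $f_0=0$, and put $f^1=\chi(|t|/8R)f$ and $f^2=f-f^1$. Then $\|f^1\|^2\le C\Gamma R^\beta$, and
\[
\PP_\tau(f)-\PP_\tau(f^1)=2H\int_{|s|\le4R}\int_{|t|\ge8R}\frac{\tau(s)\,|t-s|^{-2H}}{s-t}\,\dd f_s\cdot\dd f^2_t .
\]
After integration by parts in both variables, this is at most
\[
CR^{1-\beta'}\sup_{|s|\le4R}|f_s|\int_{|t|\ge8R}|f_t||t|^{-2-2H}\dd t\le C\Gamma R^{\beta-\beta'}
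\]
in modulus. Now apply \eqref{mono1} to $f^1$.
\end{proof}

\section{Functional inequalities}

\begin{thm}[\textbf{Poincar\'e inequality and discrete spectrum}]\label{main}
Assume {\rm(S1)--(S3)} and let $0<T<\infty$.

$(1)$ Inequality \eqref{PI} holds for some $C<\infty$. In particular $\Var g(X_t)\le C\EE|\nabla g(X_t)|^2$ for all $t\le T$ and $g\in C_b^1(M)$.

$(2)$ The form $(\E_{L^2},\F C_b^{L^2})$ is closable in $L^2(\mu)$. Its generator $\LL_{L^2}$ has compact resolvent, and $\Var_\mu(G)\le CT\,\E_{L^2}(G,G)$ on the domain of the closure.
\end{thm}

The main task is to show that a function of bounded energy has little mass on large driving paths. We measure the size of a path at each level $n$. Bounds at level $2n$ allow us to use Sections 2 and 3 at level $n$.

\subsection{Size functionals}

In this section $K$ denotes an interval with integer endpoints and length $|K|\ge1$. Put
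\[
\mathsf E_K=\sum_{\substack{i,j\in K\cap\Z\\ i\ne j}}\frac{|w_i-w_j|^2}{|i-j|^{2+2H}},\qquad
\mathsf A_K=\sum_{k\in K\cap\Z}a_k^2,\qquad Q_L=\Lambda^2L^\beta .
\]
With constants independent of $K$, we have $\mathsf E_K\asymp[\bar w]_K^2$. By \eqref{var}, also $\mathsf E_K(h)\le C[h]_K^2$ and
\begin{equation}\label{osc}
\osc(w;K)^2\le C\big(|K|^{2H}\mathsf E_K+\mathsf A_K\big).
\end{equation}
The choice \eqref{par} ensures that
\begin{equation}\label{LQ}
L/Q_L\le Cn^{-\gamma}\qquad\text{for }L\le6n .
\end{equation}

One more functional controls the path at infinity. In the original time scale let $\hat w=\EE[w\,|\,w_t,\,0\le t\le1]$ and $z=w-\hat w$. On $\HH$, the map $h\mapsto\hat h$ minimizes $[\,\cdot\,]_\R$ with given values on $[0,1]$. Truncation does not increase this seminorm, so $\sup|\hat w|\le\sup_{[0,1]}|w|$. The Poisson formula gives $|\partial_t\hat w|\le C\sup_{[0,1]}|w|/|t|$ for $|t|\ge2$. Still in the original scale, put
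\[
Z^q=\sum_{|k|\ge3}k^{-2}\big(a_k(z)^q+|k|^{-qH}|z_k|^q\big).
\]
This is a function of $z$ alone, it has all moments, and $|\nabla Z|\le C$.

Let $\delta\in(0,1]$ be a constant to be chosen. An \emph{index of level $n$} is a pair $(r_i,Q^i)$ of one of the following types, where $K\subset[-3n,3n]$:
\[
\begin{array}{lll}
\text{(I)}& r_i^2=\mathsf E_K/Q_{|K|},& Q^i=Q_{|K|};\\[2pt]
\text{(II)}& r_i^2=\mathsf A_K/(\delta Q_{|K|}),\quad& Q^i=Q_{|K|};\\[2pt]
\text{(III)}& r_i^2=Z^2/n^{\gamma/2},& Q^i=n^{\gamma/2}.
\end{array}
\]
There are $O(n^2)$ indices of level $n$. By \eqref{da} and \eqref{LQ}, for every $p<\infty$,
\begin{equation}\label{ri}
|\nabla r_i|^2\le C/Q^i,\qquad n^{\gamma/2}\le Q^i\le Cn^{1+\gamma},\qquad\|r_i\|_{L^p}\le C_pn^{-\gamma/4}.
\end{equation}
Let $\Omega_n$ be the event that $r_i\le2$ for all indices of level $2n$, and let $N=n\log n$.

\begin{lem}\label{apriori}
There is $C_0$, independent of $\delta$, such that for large $n$ the following hold at level $n$ on $\Omega_n$:
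\begin{align}
\mathsf E_K+\delta^{-1}\mathsf A_K&\le C_0Q_{|K|}\big(1+\dist(0,K)/N\big)^H&&(|K|\le4N),\label{ap1}\\
|w_t-w_k|&\le C_0\Lambda\la t-k\ra^\varkappa&&(|k|\le N,\ t\in\R),\label{ap2}\\
\textstyle\sum_{k\in K}\bar a_k^2&\le C_0\delta Q_{|K|}&&(K\subset[-N,N]).\label{ap3}
\end{align}
\end{lem}

\begin{proof}
For $K\subset(-3n,3n)$, the quantities $\mathsf E_K$ and $\mathsf A_K$ are bounded by constant multiples of the corresponding quantities at level $2n$. This gives \eqref{ap1} for such $K$. By \eqref{osc}, $\sup|\hat w|\le C\Lambda n^\varkappa$.

On $\Omega_n$ we have $Z\le Cn^{\gamma/4}$. Recall that $H-\alpha'<\gamma/8$. By scaling, the following hold for $|k|>2n$, and for $|t|\ge|s|\ge2n$ with $s,t$ of the same sign and $1\le|t-s|\le4N$:
\[
\begin{gathered}
a_k(z)\le Cn^{3\gamma/8}(|k|/n)^{2/q},\qquad |z_t|\le Cn^{\gamma/4}|t|^H(|t|/n)^{2/q},\\
|z_t-z_s|\le Cn^{3\gamma/8}(\log n)(|t|/n)^{2/q}|t-s|^H .
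\end{gathered}
\]
Let $z'$ be $z$ multiplied by a cutoff at scale $n$, equal to $0$ for $|t|\le2n$ and to $1$ for $|t|\ge5n/2$. Since $Q_L\ge cLn^\gamma/\log n$ for $L\le4N$, both $\mathsf E_K(z')$ and $\sum_{k\in K,\,|k|>2n}a_k(z)^2$ are $o(1)$ times the right side of \eqref{ap1}. For $|k|>2n$ we have $a_k\le a_k(z)+C\Lambda n^{\varkappa-1}$, and $|K|\Lambda^2n^{2\varkappa-2}=o(Q_{|K|})$. This proves the bound on $\mathsf A_K$.

The path $w'=w-z'$ satisfies $\mathsf E_K(w')\le CQ_{|K|}$ for $K\subset(-3n,3n)$. Also $|w'|\le C\Lambda n^\varkappa$ everywhere, and $|\partial_tw'|\le C\Lambda n^\varkappa/|t|$ for $|t|\ge5n/2$. An interval with $|K|<n/2$ lies in one of these two regions, and in the second one
\[
\mathsf E_K(w')\le C\Lambda^2n^{2\varkappa-2}|K|^{2-2H}\le CQ_{|K|}.
\]
For longer intervals it suffices to note that the pairs with $|j|\ge\max\{|i|,3n\}$ contribute at most
\[
C\Lambda^2n^{2\varkappa}\sum_{|j|\ge3n}\ \sum_{i\ne j}\frac{\min\{1,|i-j|^2/j^2\}}{|i-j|^{2+2H}}\le CQ_n .
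\]
This proves \eqref{ap1}.

For $|t|\le2N$, \eqref{ap2} follows from \eqref{osc}. For larger $|t|$ it follows from the bounds on $\hat w$ and $z_t$. Finally, $\sum_{k\in K}\bar a_k^2\le C\sum_l\la l\ra^{-1-2H}\mathsf A_{K+l}$, which gives \eqref{ap3}.
\end{proof}

Let $J\subset[-N,N]$ be a window. On $\Omega_n$, Lemmas \ref{harm} and \ref{apriori} and \eqref{mom} show that $a_J\le C\Lambda$, that $|p_k|\le C\Lambda$ for $k\in J$, and that $w^\circ$ is admissible. Moreover, for any $\psi$ which is $C^1$ along $\HH$,
\begin{equation}\label{frame}
\sum_{J\subset[-N,N]}|\nabla_J\psi|^2\le C|\nabla\psi|^2\qquad\text{on }\Omega_n .
\end{equation}
To prove this, take $f_J\in\HH_J$. By \eqref{gradJ} and duality, it suffices to bound $\|\sum f_J\|^2$ and $\|\sum\lambda_J(f_J)\hat e_J\|^2$ by $C\sum\|f_J\|^2$. For windows at distance $D$ we have
\[
|\la f_J,f_{J'}\ra|\le C\la D\ra^{-2-2H}\|f_J\|\|f_{J'}\|,\qquad|\la\hat e_J,\hat e_{J'}\ra|\le C\la D\ra^{-2H}.
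\]
The first estimate treats the first sum. The second bounds the other by
\[
C\eps^2\sum_J\|f_J\|^2\sum_{J'}a_{J'}^2\la\dist(J,J')\ra^{-2H}\le C\eps^2\Lambda^2\sum_J\|f_J\|^2,
\]
where we used \eqref{ap1} on dyadic scales and $\beta<2H$.

\subsection{Local inequalities}

Put $\nu=\min\{\gamma/2,\,2H-\beta\}$.

\begin{prop}\label{shell}
The constants $\delta$ and $\ell_0$ can be chosen so that the following holds for large $n$. Let $i$ be an index of level $n$. Let $0\le\psi\le1$ be $C^1$ along $\HH$ with bounded gradient, and let $\psi$ vanish off $\Omega_n\cap\{r_i\ge1\}$. Then for every cylinder function $G$,
\begin{equation}\label{shelleq}
\frac{n^\nu}{Q^i}\|G\psi\|_2^2\le\frac C{n^{1+\gamma}}\EE\big[\psi^2|DG|_1^2\big]+C\,\EE\big[G^2|\nabla\psi|^2\big].
\end{equation}
\end{prop}

\begin{proof}
Put $F=G\psi$, $\mathfrak a=\eps\big\|\psi|DG|_1\big\|_2$ and $\mathfrak b=\|G\nabla\psi\|_2$. By \eqref{localG} and \eqref{frame},
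\begin{equation}\label{ab}
\sum_{J\subset[-N,N]}\|\nabla_JF\|_2^2\le C(\mathfrak a^2+\mathfrak b^2).
\end{equation}
For types (I) and (II) write $L=|K|$ and $Q=Q_L$. In this proof the constants $c_1,C_1$ do not depend on $R$, $\delta$ or $\ell_0$.

\textbf{Type (I).} Let $t_K$ be the midpoint of $K$. Apply Lemma \ref{mono} to $f_t=(L/2)^{-H}\bar w(t_K+Lt/2)$, with $t_*=-2t_K/L$. By Lemma \ref{apriori} we may take $\Gamma=C_1Q$. Scaling back, we obtain a deterministic $\tau$ supported in an interval of length $4RL$, with $\tau(0)=0$ and $|\dot\tau|\le C_1$. Where $\psi\ne0$ it satisfies
\[
\PP_\tau(\bar w)\ge(c_1-C_1R^{\beta-\beta'})Q .
\]
There we also have $|\mathsf d_k|\le C_1a_k^2$, and
$\sum\tau(k)(\mathsf d_{k-1}-\mathsf d_k)=\sum(\tau(k+1)-\tau(k))\mathsf d_k$.
Lemma \ref{kernel}(1) and \eqref{ap3} therefore give
\[
\sum_{k\ne0}\tau(k)S_k\ge\big(c_1-C_1R^{\beta-\beta'}-C_1\delta R^\beta\big)Q .
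\]
Choose first $R$ and then $\delta$ so that the right side is at least $c_1Q/2$.

Multiply by $F^2$ and apply Theorem \ref{ibp}, using $|\tau|\le CL$ and $\nabla_kF=\psi\nabla_kG+G\nabla_k\psi$. For the first part use $|\mathsf v_k|\le C\Lambda_0$ and \eqref{localG}. For the second use the Cauchy--Schwarz inequality in $k$, together with \eqref{ap3}, \eqref{frame} and \eqref{ab}. We get
\[
Q\|F\|_2^2\le CL\Big(\Lambda_0\|F\|_2\,\mathfrak a+\big(\sqrt Q\|F\|_2+\Lambda_0(\mathfrak a+\mathfrak b)\big)\mathfrak b\Big).
\]
Young's inequality, \eqref{LQ} and $\Lambda_0\le Q$ now yield
\begin{equation}\label{pre}
\|F\|_2^2\le C\big(1+L^2\Lambda_0^2Q^{-2}\big)\mathfrak a^2+Cn^{-\gamma}Q\,\mathfrak b^2 .
\end{equation}
We have $\eps^2\le n^{-\nu}(L/n)^\beta$. Also $\eps^2L^2\Lambda_0^2Q^{-2}\le Cn^{-\nu}(L/n)^\beta$: both sides are powers of $L$, and the inequality holds at $L=1$ and at $L=6n$. Since $(L/n)^\beta=Qn^{-1-\gamma}$, \eqref{pre} implies \eqref{shelleq}.

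\textbf{Type (II).} Consider the windows $J$ with $\ell=\ell_0$ whose middle halves meet $K$. Let $\rho_J^2$ be the sum of $a_k(\zeta_J)^2$ over the integers $k$ in the middle half of $J$. It is invariant under shifts orthogonal to $\HH_J$, so it is a function of $\zeta_J$. It is Lipschitz by \eqref{da}, and $\rho_J\le C(a_J+b_J)$ by Lemma \ref{harm}. Since $[h]_{J_k}\le C\|\dot h\|_{L^2(J_k)}$,
\begin{equation}\label{splitA}
\mathsf A_K\le2\sum_J\rho_J^2+C_1\sum_J\int_{I_J}|\dot h_J|^2\dd t ,
\end{equation}
where $I_J$ is the part of the middle three quarters of $J$ within distance $1$ of $K$. Since $H>\frac14$, Lemma \ref{harm} bounds the integral by $C_1b_J^2\ell_0^{-4H}\min\{L,\ell_0\}^{4H-1}$. By the Cauchy--Schwarz inequality, \eqref{osc} and \eqref{ap1}, on $\Omega_n$ we have
\[
\sum_Jb_J^2\le C_1\sum_l\la l\ra^{-1-2H}\sum_J\osc(w;J+l\ell_0)^2\le C_1\ell_0^{2H}Q_{\max\{L,\ell_0\}} .
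\]
Since $\beta>4H-1$, the last term of \eqref{splitA} is at most $C_1\ell_0^{\beta-2H}Q$, both for $L\le\ell_0$ and for $L>\ell_0$. Choose $\ell_0$ so that this is at most $\delta Q/2$. Then $\sum_J\rho_J^2\ge\delta Q/4$ where $\psi\ne0$.

On that set $\rho_J\le C\Lambda$. Separating $F$ from its conditional mean and using Lemma \ref{fibre}, we find
\begin{align*}
\EE_J[F^2\rho_J^2]&\le2(\EE_JF)^2\EE_J\rho_J^2+C\Lambda^2\EE_J|\nabla_JF|^2\\
&\le C\EE_J\big[F^2\big(1+(\eps\Lambda_0)^2a_J^2\big)\big]+C\Lambda^2\EE_J|\nabla_JF|^2 .
\end{align*}
Summing over $J$ gives
\[
\tfrac14\delta Q\|F\|_2^2\le C\big(L+(\eps\Lambda_0)^2Q\big)\|F\|_2^2+C\Lambda^2(\mathfrak a^2+\mathfrak b^2).
\]
The first term on the right is absorbed for large $n$, so $\|F\|_2^2\le C(\mathfrak a^2+\mathfrak b^2)$. Since $Q\ge\Lambda^2\ge n^\gamma$, this implies \eqref{pre}.

\textbf{Type (III).} Given $\hat w$, the function $G$ is constant and $F$ vanishes with probability at least $\frac12$. The Gaussian Poincar\'e inequality in $z$ gives $\|F\|_2^2\le2\mathfrak b^2$, which implies \eqref{shelleq}.
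\end{proof}

\subsection{The spectral gap}

\begin{proof}[{\bf Proof of Theorem \ref{main}}]
Write $\mathcal N(G)=\EE G^2+\EE|DG|_1^2$.

\textbf{Localization.} Let $\vartheta(r)=\frac\pi2(1-\chi(r))^p$, where $p$ is an integer with $(p-1)\nu\ge10$. Since $|\vartheta'|\le C\vartheta^{1-1/p}$, Young's inequality gives
\begin{equation}\label{profile}
\vartheta'^2\le n^{\nu/2}\sin^2\vartheta+Cn^{-5}.
\end{equation}
Enumerate all indices so that their levels $n_i$ are nondecreasing. Put $\vartheta_i=\vartheta(r_i)$ and
\[
\psi_i=\sin\vartheta_i\prod_{j>i}\cos\vartheta_j,\qquad\Theta_n=\prod_{n_i\ge n}\cos\vartheta_i .
\]
By \eqref{ri} and the Borel--Cantelli lemma, almost surely only finitely many $\vartheta_i$ are nonzero, locally uniformly along $\HH$. So these functions are $C^1$ along $\HH$, and
\[
\Theta_n^2+\sum_{n_i\ge n}\psi_i^2=1 .
\]
Each $\psi_i$ vanishes off $\Omega_{n_i}\cap\{r_i\ge1\}$. The formula for the metric in spherical coordinates, \eqref{ri} and \eqref{profile} give
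\begin{equation}\label{ims}
\begin{aligned}
|\nabla\Theta_n|^2+\sum_{n_i\ge n}|\nabla\psi_i|^2&=\sum_{n_i\ge n}|\nabla\vartheta_i|^2\prod_{j>i}\cos^2\vartheta_j\\
&\le C\sum_{n_i\ge n}\frac{n_i^{\nu/2}}{Q^i}\psi_i^2+Cn^{-3}.
\end{aligned}
\end{equation}
This is bounded, because $n_i^\nu\le Q^i$.

Apply \eqref{shelleq} to every $\psi_i$ with $n_i\ge n$, and add. For large $n$, the contribution of the last sum in \eqref{ims} is absorbed by the left side. Thus
\[
\sum_{n_i\ge n}\frac{n_i^\nu}{Q^i}\|G\psi_i\|_2^2\le Cn^{-1-\gamma}\mathcal N(G).
\]
Keeping only level $n$ and using $Q^i\le Cn^{1+\gamma}$, we get $\sum_{n_i=n}\|G\psi_i\|_2^2\le Cn^{-\nu}\mathcal N(G)$. Summation over dyadic levels gives
\begin{equation}\label{tail}
\EE\big[G^2(1-\Theta_n^2)\big]\le Cn^{-\nu}\mathcal N(G).
\end{equation}

\textbf{Uniform integrability.} Return to the original time scale. Let $\mathcal J$ be the norm of $\nabla X$ as an operator from $\HH$ to the continuous vector fields along $X|_{[0,1]}$. Then $|\nabla G|\le\mathcal J|DG|_1$. Where $\Theta_n\ne0$, the rough path norm of $w$ on $[0,1]$, and hence $\mathcal J$, is bounded by a constant depending on $n$. By \eqref{ims},
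\[
\EE|\nabla(G\Theta_n)|^2\le C_n\mathcal N(G).
\]
By Gross's inequality, $\{G^2\Theta_n^2:\mathcal N(G)\le1\}$ is uniformly integrable for each $n$. By \eqref{tail}, so is $\{G^2:\mathcal N(G)\le1\}$.

\textbf{The Poincar\'e inequality.} By \cite{CLL,Ina}, $\mathcal J$ has all moments. The Gaussian $L^1$ Poincar\'e inequality gives
\begin{equation}\label{L1}
\EE|G-\EE G|\le C\EE|\nabla G|\le C\big(\EE|DG|_1^2\big)^{1/2}.
\end{equation}
If \eqref{PI} failed, there would be centered $G_j$ with $\EE G_j^2=1$ and $\EE|DG_j|_1^2\to0$. By \eqref{L1} they tend to zero in probability, which contradicts uniform integrability. This proves (1).

\textbf{Closability.} Suppose that $G_j\to0$ and $DG_j\to\Xi$ in $L^2$. Then $\nabla G_j\to(\nabla X)^*\Xi$ in $L^{3/2}$. The Malliavin derivative is closable, so $(\nabla X)^*\Xi=0$. If $\mathbf J$ is the Jacobian of the flow, then
\[
\nabla X_t[h]=\mathbf J_t\int_0^t\mathbf J_s^{-1}V(X_s)\dd h_s .
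\]
Taking $\dot h=V(X)^{-1}\mathbf J\dot f$ on $[0,1]$ shows that the range of $\nabla X$ contains $\mathbf Jf$ for every $C^1$ path $f$ with $f_0=0$. The range is therefore dense in $L^2(\dd t)$, and $\Xi=0$.

\textbf{Discrete spectrum.} Let $\Pi_l$ be finite rank orthogonal projections of $\HH$ increasing to the identity, and let $G_l$ be the corresponding conditional expectations of $G$. The conditional form of \eqref{L1} gives
\[
\EE|G-G_l|\le C\big(\EE\|\nabla X(I-\Pi_l)\|^2\big)^{1/2}\mathcal N(G)^{1/2}.
\]
The operator $\nabla X$ is compact, since it maps bounded sets to sets bounded in H\"older norm. By dominated convergence, the right side tends to zero uniformly on $\{\mathcal N\le1\}$. For fixed $l$, the functions $G_l$ are bounded in $L^2$ and in $W^{1,1}$ of a finite-dimensional Gaussian measure, so they are precompact in $L^1$. Hence $\{\mathcal N\le1\}$ is precompact in $L^1$, and by uniform integrability in $L^2$. Since $|DG|_1^2\le T\int_0^T|DG(t)|^2\dd t$, assertion (2) follows.
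\end{proof}

\begin{remark}\rm
$(1)$ The constant in \eqref{PI} is not explicit.

$(2)$ The proof needs $\beta<2H$ for Lemma \ref{mono}, and $2H+\beta>1$ so that the gain from a time change exceeds the fluctuations of the noise. These conditions are compatible exactly when $H>\frac14$, which is also the range in which the canonical lift exists.

$(3)$ The theorem applies to the gradient system of any isometric embedding of a compact manifold, which is the construction used in \cite{AE}. It does not cover Cartan's development, whose equation on the frame bundle is not elliptic.
\end{remark}

\subsection{Logarithmic Sobolev inequalities}

By \cite{WW}, the $L^2$ form of $B$ itself satisfies a logarithmic Sobolev inequality. This does not extend to \eqref{rde}. The example below uses the loss of Gaussian tails found in \cite{BG}, and shows that compactness of $M$ does not help.

\begin{counterexample}[\textbf{Logarithmic Sobolev inequality}]
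Let $\frac14<H<\frac12$. On $M=\R^2$ or $M=(\R/2\pi\Z)^2$ consider
\[
\dd X^1=\dd B^1,\qquad\dd X^2=(2+\sin X^1)\,\dd B^2,\qquad X_0=0 .
\]
There is no $C$ such that $\Ent_\mu(G^2)\le C\E_{L^2}(G,G)$ for all $G\in\F C_b^{L^2}$.
\end{counterexample}

\begin{proof}
We take $T=1$; the argument is the same for every $T$. Let $Y=\int_0^1X_t^2\dd t$, using the real-valued lift of $X^2$. Given $B^1$, this variable is centered Gaussian with variance
\[
c\iint_{\R^2}\frac{|f_t-f_s|^2}{|t-s|^{2-2H}}\dd s\,\dd t,\qquad f_t=(1-t)(2+\sin B^1_t)1_{[0,1]}(t).
\]
The variance is lower semicontinuous in $B^1$ for the uniform topology. It tends to infinity along the paths $t\mapsto\lambda t$ as $\lambda\to\infty$. Since $B^1$ has full support, the variance is essentially unbounded. Hence $\EE\exp(aY^2)=\infty$ for every $a>0$.

Let $g\in C_b^\infty(\mathbb C;\R)$ equal the argument near $1$. Put $u_0=1$ and
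\[
u_j=n\int_{(j-1)/n}^{j/n}\exp(\mathrm iX^2_t)\dd t,\qquad
Y_n=\frac1n\sum_{j=1}^n\sum_{l=1}^jg(u_l\bar u_{l-1}).
\]
Then $Y_n\in\F C_b^{L^2}$ and $|DY_n(t)|\le Cn$. Outside an event of probability $O(n^{-p})$ for every $p$, the oscillation of $X^2$ on each interval of length $2/n$ is below a fixed small constant. Then the inner sum telescopes to a branch of $\arg u_j$, so $|DY_n(t)|\le2$. Also $Y_n\to Y$ almost surely.

A logarithmic Sobolev inequality applied to $\phi(Y_n)$ would therefore give $\Ent(\phi(Y)^2)\le4C\,\EE\phi'(Y)^2$ for all $\phi\in C_b^1(\R)$. Herbst's argument \cite{BGL} would then give $\EE\exp(aY^2)<\infty$ for small $a>0$, a contradiction.
\end{proof}

\end{document}
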